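# R-LINEAR CONVERGENCE OF A NESTED GOLDEN RATIO PROJECTION ALGORITHM FOR STRONGLY PSEUDO-MONOTONE VARIATIONAL INEQUALITIES UNDER CONSTANT RELATIVE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities in Hilbert space with an $L$-Lipschitz mapping $A$, when the only available operation is the perturbed projection step $x=P_C(w-\lambda Aw+e)$. The error $e$ is unknown, may be adversarial, and satisfies $\|e\|\le\delta\|w-x\|$. Existing guarantees require such errors to shrink as the problem becomes ill-conditioned. We show that $\delta+\lambda L\le\mu<1$ is enough. If $A$ is pseudo-monotone and a solution exists, an algorithm built from nested golden ratio averages finds a point with residual $\varepsilon$ in a number of steps polynomial in $1/\varepsilon$. If $A$ is $\eta$-strongly pseudo-monotone, its restarted form converges R-linearly, with cost polynomial in $1/(\lambda\eta)$. The bounds do not depend on the dimension. Their exponent is $O((1-\mu)^{-3})$, with a very large absolute constant. For equations, every relative error below 100% in the values of $A$ is therefore tolerable. In contrast, if strong pseudo-monotonicity is assumed only at the solution, errors of order $\sqrt{\eta/L}$ defeat every deterministic method in $\ell_2$.

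**Keywords.** Strongly pseudo-monotone mapping, Variational inequality, Golden ratio averaging, Relative error, R-linear rate.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $A:H\to H$ is $L$-Lipschitz continuous. The variational inequality VI$(A,C)$ asks for $x^*\in C$ with

$$\langle Ax^*,y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

Its solution set is denoted by $S$.

When $A$ is $\eta$-strongly pseudo-monotone, the projection method $x_{n+1}=P_C(x_n-\lambda Ax_n)$ converges for step-sizes of order $\eta/L^2$. Shehu and Iyiola [10] added alternating inertia to this method. Chu and Zhang [4] replaced inertia by the golden ratio average of Malitsky [8]:

$$w_n=\frac{\psi-1}{\psi}x_n+\frac1\psi w_{n-1},\qquad x_{n+1}=P_C(w_n-\lambda_nAw_n).\tag{1.2}$$

Their self-adaptive rule enforces $\lambda_{n+1}\|Aw_n-Ax_{n+1}\|\le\mu\|w_n-x_{n+1}\|$. In effect, $x_{n+1}$ is a proximal point computed with relative error $\mu$. Their R-linear convergence proof needs

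$$\mu^2<2\eta\lim_n\lambda_n.\tag{1.3}$$

Thus the admissible error vanishes with $\eta$, and $\mu$ cannot be chosen without information on the problem.

With exact values of $A$, a correction step removes this restriction, as in the methods of Korpelevich [6] and Tseng [13]. For monotone problems, the hybrid method of Solodov and Svaiter [12] allows any relative error below one, but its correction also uses an exactly known element of the operator or of its enlargement. The recent adaptive methods in [9, 11] likewise use exact values.

When the values themselves are inexact, a condition like (1.3) returns. Vasin et al. [14] proved that the extragradient method for equations converges linearly under relative errors of order $\sqrt{\eta/L}$. This is the largest tolerance that we know of in the literature. Both [4] and [14] use the generalized monotonicity of $A$ only through the inequality

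$$\langle Ax,x-x^*\rangle\ge\eta\|x-x^*\|^2.\tag{1.4}$$

We ask whether averaging the trajectory can make the admissible error independent of the conditioning. Following the error model of Luo and Tseng [7], we call any point

$$x=P_C(w-\lambda Aw+e),\qquad\|e\|\le\delta\|w-x\|,\tag{1.5}$$

a *step at* $w$, and we call $d=w-x$ its *displacement*. The algorithm chooses $w$ and sees only $x$. The error may depend on the entire history. Our results are as follows.

- Suppose that $\delta+\lambda L\le\mu<1$, that $A$ is pseudo-monotone on $C$, and that $S\ne\emptyset$. For fixed $\mu$, a nested golden ratio algorithm reaches residual $\varepsilon$ in polynomially many steps, independently of the dimension (Theorem 3.6).
- Under strong pseudo-monotonicity, the restarted algorithm converges R-linearly with polynomial cost (Theorem 4.1). Given access to the steps, it needs only $\mu$. For equations it tolerates every relative error $\delta<1$ in the values of $A$, and this range cannot be enlarged (Corollary 4.2).
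- Under (1.4) alone, errors of order $\sqrt{\eta/L}$ defeat every deterministic method in $\ell_2$ (Theorem 5.1). So no argument based only on (1.4) can prove the preceding results.

The use of many scales is in the spirit of recursive regularization [1, 3]. That technique is unavailable here, because adding a multiple of the identity can destroy pseudo-monotonicity. Instead, we propagate a geometric statement from each scale to the next: every point of one ball is improved upon by some point of a second ball. The main task is to do this without a fixed loss at each scale.

Section 2 collects the tools. Section 3 analyzes the nested algorithm, and Section 4 proves R-linear convergence. Section 5 contains the negative example.

## 2. PRELIMINARIES

We write $B(z,r)$ for the closed ball, which is empty if $r<0$.

**Definition 2.1.** The mapping $A$ is *pseudo-monotone* on $C$ if, for all $x,y\in C$,

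$$\langle Ay,x-y\rangle\ge0\ \Longrightarrow\ \langle Ax,x-y\rangle\ge0.$$

It is *$\eta$-strongly pseudo-monotone* on $C$, with $\eta>0$, if the conclusion can be strengthened to $\langle Ax,x-y\rangle\ge\eta\|x-y\|^2$.

**Lemma 2.2** ([15]). If $A$ is continuous and pseudo-monotone on a nonempty closed bounded convex set $K\subset H$, then VI$(A,K)$ has a solution.

**Lemma 2.3.** Let $\lambda>0$ and $\delta+\lambda L\le\mu<1$. Let $x$ be a step at $w$, with displacement $d$.

(i) There is $g\in H$ with $\|g-d\|\le\mu\|d\|$ and $\lambda\langle Ax,y-x\rangle\ge\langle g,y-x\rangle$ for all $y\in C$.

(ii) If $d'$ is the displacement of any step at $w'$, then $(1-\mu)\|d'\|\le2\|d\|+3\|w-w'\|$.

(iii) If $A$ is $\eta$-strongly pseudo-monotone on $C$ and $x^*\in S$, then $\|w-x^*\|\le\kappa\|d\|$, where $\kappa=1+2/(\lambda\eta)$.

*Proof.* (i) Take $g=d+e+\lambda(Ax-Aw)$. The projection inequality for (1.5) reads $\langle g-\lambda Ax,y-x\rangle\le0$.

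(ii) Since $P_C$ is nonexpansive,

$$\|d'-d\|\le(2+\lambda L)\|w-w'\|+\delta(\|d\|+\|d'\|).$$

The claim follows because $\delta\le\mu<1$ and $\lambda L<1$.

(iii) By (i),

$$\lambda\eta\|x-x^*\|^2\le\lambda\langle Ax,x-x^*\rangle\le\langle g,x-x^*\rangle\le2\|d\|\|x-x^*\|.$$

Now use $w=x+d$. □

**Definition 2.4.** The set of points that *improve on* $w$ is

$$D(w)=\begin{cases}\{y\in C:\langle Aw,y-w\rangle<0\},&w\in C,\\ \{y\in H:\operatorname{dist}(y,C)<\operatorname{dist}(w,C)\},&w\notin C.\end{cases}$$

We write $w\prec Y$ if $D(w)\cap Y\neq\emptyset$. We write $X\prec Y$ if $w\prec Y$ for every $w\in X$.

Note that $D(x^*)=\emptyset$ for $x^*\in S$. Hence $X\prec Y$ implies that $X$ contains no solution.

**Lemma 2.5.** Let $A$ be continuous and pseudo-monotone on $C$. Let $w\in H$ and $\theta\in(0,1]$.

(i) If $y\in D(w)$, then $(1-\theta)w+\theta y\in D(w)$.

(ii) If $Y$ is nonempty, closed, bounded and convex, and $(1-\theta)w+\theta Y\prec Y$, then $w\prec Y$.

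*Proof.* Part (i) follows from the convexity of $C$ and of $\operatorname{dist}(\cdot,C)$.

For (ii), suppose that $D(w)\cap Y=\emptyset$. It suffices to find $x\in(1-\theta)w+\theta Y$ with $D(x)\cap Y=\emptyset$.

First let $Y\cap C=\emptyset$. By weak compactness, some $y_0$ minimizes $\operatorname{dist}(\cdot,C)$ on $Y$. Since $y_0\notin D(w)$, we have $\operatorname{dist}(w,C)\le\operatorname{dist}(y_0,C)$. So $x=(1-\theta)w+\theta y_0$ satisfies $\operatorname{dist}(x,C)\le\operatorname{dist}(y_0,C)$, and no point of $Y$ improves on $x$.

Now let $Y\cap C\ne\emptyset$. Then $w\in C$, since otherwise $Y\cap C\subset D(w)$. Moreover, $\langle Aw,y-w\rangle\ge0$ on $Y\cap C$. By Lemma 2.2, the variational inequality on $(1-\theta)w+\theta(Y\cap C)$ has a solution $x=(1-\theta)w+\theta y_0$ with $y_0\in Y\cap C$. Thus

$$\langle Ax,y-y_0\rangle\ge0,\quad\forall y\in Y\cap C.$$

From $\langle Aw,x-w\rangle\ge0$ and pseudo-monotonicity we get $\langle Ax,y_0-w\rangle\ge0$. Therefore

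$$\langle Ax,y-x\rangle=\langle Ax,y-y_0\rangle+(1-\theta)\langle Ax,y_0-w\rangle\ge0,\quad\forall y\in Y\cap C,$$

that is, $D(x)\cap Y=\emptyset$. □

## 3. NESTED GOLDEN RATIO PROJECTION ALGORITHM

This section and the next use the following hypotheses.

**Assumption 1.**

(i) $S\ne\emptyset$.

(ii) $A$ is $L$-Lipschitz continuous on $H$ and pseudo-monotone on $C$.

(iii) A step (1.5) can be requested at any $w\in H$, with fixed $\lambda>0$ and $\delta\ge0$ satisfying $\delta+\lambda L\le\mu<1$.

For a target accuracy $\varepsilon>0$, set

$$\varphi=\frac{1+\sqrt5}2,\quad\sigma=\frac{(1-\mu)^{3/2}}4,\quad h=\frac{\sigma^2}{2\cdot10^6},\quad T=7h,\quad R_k=\frac{4\varepsilon}{1-\mu}(1-h)^{-k}.$$

---

**Algorithm 1. Nested golden ratio projection algorithm**

The input is $\mu$, a point $z_0$, the displacement $d_0$ of a step at $z_0$, and $\varepsilon\in(0,\|d_0\|)$. Let $k_0$ be the least integer $k\ge0$ with $R_k\ge2\|d_0\|/(1-\mu)$. For $k=k_0,k_0+1,\dots$, call $\mathrm{Dir}(z_0,k,27k)$.

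*Procedure* $\mathrm{Dir}(z,k,m)$:

1. Take a step at $z$, with displacement $d$. If $\|d\|\le\varepsilon$, STOP the whole algorithm and output $(z,d)$.
2. If $\|d\|>(1-\mu)R_k/4$, return $d/R_k$.
3. Otherwise set $q_0=\bar q_0=0$ and compute, for $i=1,\dots,m$,
$$q_i=\mathrm{Dir}(z-hR_kq_{i-1},\,k-1,\,i),\qquad\bar q_i=\frac{\varphi-1}{\varphi}q_i+\frac1\varphi\bar q_{i-1}.\tag{3.1}$$
4. Return
$$p=\Big(1+\frac{1-\|\bar q_m\|^2}{14}\Big)\bar q_m.\tag{3.2}$$

---

**Remark 3.1.** (a) Since $(1-\mu)R_0/4=\varepsilon$, Step 3 is reached only when $k\ge1$. In that case $m\ge1$ as well.

(b) Every call satisfies $\|d\|\le R_k$ and returns, if at all, a vector of norm at most one. For the outermost calls, the first claim follows from Lemma 2.3(ii) and the choice of $k_0$. Suppose that a call reaches Step 3 and that $\|q_{i-1}\|\le1$. By Lemma 2.3(ii), the displacement $d'$ in its $i$-th subcall satisfies

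$$\|d'\|\le\Big(\frac12+\frac{3h}{1-\mu}\Big)R_k\le(1-h)R_k=R_{k-1}.$$

Also, (3.2) has norm at most one whenever $\bar q_m$ does, because $(1+V/14)^2(1-V)\le1$ for $V\in[0,1]$. Both claims now follow by induction in the order of execution.

We now describe what a returned vector proves about $A$.

**Definition 3.2.** Let $R>0$ and $\Delta\ge0$. A vector $p$ with $\|p\|\le1$ is a *certificate at $(z,R)$ with deficit $\Delta$* if the balls

$$B_t=B\big(z+tRp,\ (\sigma(1+t)-t\Delta)R\big)$$

satisfy $B_T\prec B_{-T}$.

Increasing $\Delta$ shrinks $B_T$ and enlarges $B_{-T}$, so it weakens the statement. Every certificate also satisfies

$$B_t\prec B_{-T},\quad\forall t\ge T.\tag{3.3}$$

Indeed, let $t>T$, $w\in B_t$ and $\theta=(t-T)/(t+T)$. Centers and radii are affine in $t$, so $(1-\theta)w+\theta B_{-T}\subset B_T$. Now apply Lemma 2.5(ii).

**Lemma 3.3.** A vector returned in Step 2 is a certificate at $(z,R_k)$ with deficit $0$.

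*Proof.* Let $x=z-d\in C$. Here $B_t=x+(1+t)B(d,\sigma R_k)$, and

$$\sigma R_k<\sqrt{1-\mu}\,\|d\|\le\sqrt{1-\mu^2}\,\|d\|.$$

Let $w=x+(1+T)(d+\xi)$ with $\|\xi\|\le\sigma R_k$. We claim that $x\in D(w)$. This is clear if $w\notin C$.

If $w\in C$, take $g$ from Lemma 2.3(i). Then $g\ne0$, and

$$2\langle g,d\rangle\ge\|g\|^2+(1-\mu^2)\|d\|^2\ge2\sqrt{1-\mu^2}\,\|g\|\|d\|.$$

Hence $\lambda\langle Ax,w-x\rangle\ge(1+T)\langle g,d+\xi\rangle>0$. If $\langle Aw,x-w\rangle\ge0$, pseudo-monotonicity would give $\langle Ax,x-w\rangle\ge0$, a contradiction. So $x\in D(w)$.

The point $x+(1-T)(d+\xi)$ lies in $B_{-T}$ and on the segment $(w,x]$. By Lemma 2.5(i), it belongs to $D(w)$. □

The average in (3.1) equals $\bar q_m=\sum_{i=0}^m\pi_iq_i$, where

$$\pi_0=\varphi^{-m},\qquad\pi_i=\varphi^{i-m-2}\quad(1\le i\le m).$$

These weights sum to one. For $m\ge1$ they satisfy $\pi_i\le\varphi\pi_{i-1}$ and $\pi_0<2/3$.

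The next lemma is the core of the paper. Its point is that the spread of the vectors $q_i$ contributes nothing to the new deficit.

**Lemma 3.4.** Let $m\ge1$ and $q_0=0$. For $1\le i\le m$, let $q_i$ be a certificate at $(z-hRq_{i-1},(1-h)R)$ with deficit $\Delta_i$. Then the vector $p$ in (3.2) is a certificate at $(z,R)$ with deficit

$$\Delta=400\,\Sigma,\qquad\text{where}\quad\Sigma=\pi_0+\sum_{i=1}^m\pi_i\Delta_i.$$

*Proof.* After a translation and rescaling, take $z=0$ and $R=1$. Put

$$\bar q=\bar q_m,\quad v_i=q_i-\bar q,\quad V=1-\|\bar q\|^2,\quad\tau=T+\frac{hV}2\in[7h,7.5h].$$

Then $Tp=\tau\bar q$, and

$$\sum_{i=0}^m\pi_iv_i=0,\qquad\sum_{i=0}^m\pi_i\|v_i\|^2\le V.\tag{3.4}$$

Set $\rho=\sigma(1+\tau)$ and $\Gamma=h(\sigma V/2+7\Delta)$. The two balls attached to $p$ are

$$B_T=B(\tau\bar q,\ \rho-\Gamma),\qquad B_{-T}=B(-\tau\bar q,\ \sigma(1-\tau)+\Gamma).$$

Suppose that some $w=\tau\bar q+W\in B_T$ satisfies $D(w)\cap B_{-T}=\emptyset$. We derive a contradiction in three steps.

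*Step 1: what each $q_i$ says about $w$.* Let $T'=(1-h)T$ and $U=T'+h$. Apply (3.3) to $q_i$ with $t=(\tau+h)/(1-h)\ge T$. This gives $X_i\prec Y_i$, where

$$X_i=B\big(\tau\bar q+(\tau+h)v_i-hv_{i-1},\ \rho-(\tau+h)\Delta_i\big),$$

$$Y_i=B\big(-U\bar q-T'v_i-hv_{i-1},\ \sigma(1-U)+T'\Delta_i\big).$$

We have $U-\tau\ge h/2-7h^2\ge0.49h$. Define

$$\theta=\frac{2\tau}{\tau+U}\in(0,1),\qquad\beta=\frac\theta{1-\theta}=\frac{2\tau}{U-\tau}\le31.$$

Then $(1-\theta)\tau-\theta U=-\tau$. Consider the two inequalities

$$\|W-(\tau+h)v_i+hv_{i-1}\|\le\rho-(\tau+h)\Delta_i,\tag{3.5}$$

$$\|W-\beta(T'v_i+hv_{i-1})\|\le\rho-\beta T'\Delta_i.\tag{3.6}$$

If (3.5) holds, then $w\in X_i$, so there is $y\in D(w)\cap Y_i$. If (3.6) holds as well, then

$$\begin{aligned}\|(1-\theta)w+\theta y+\tau\bar q\|&\le(1-\theta)(\rho-\beta T'\Delta_i)+\theta\big(\sigma(1-U)+T'\Delta_i\big)\\&=\sigma(1-\tau).\end{aligned}$$

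By Lemma 2.5(i), the point $(1-\theta)w+\theta y$ would then lie in $D(w)\cap B_{-T}$. Hence, for each $i\ge1$, at least one of (3.5) and (3.6) fails.

*Step 2: a scalar recursion.* In either case we have

$$\|W-a(v_i+bv_{i-1})\|>\rho-a\Delta_i,\qquad0<a\le220h,\quad|b|\le0.15.\tag{3.7}$$

Here $(a,b)$ is either $(\tau+h,-h/(\tau+h))$ or $(\beta T',h/T')$.

Let $f_i=\langle W,v_i\rangle/\rho$. We use $\|\xi\|\le\rho/2+\|\xi\|^2/(2\rho)$ and $\|W\|^2\le\rho(\rho-\Gamma)$. The left side of (3.7) is then at most

$$\rho-\frac\Gamma2-a(f_i+bf_{i-1})+\frac{a^2}{2\rho}\|v_i+bv_{i-1}\|^2.$$

Compare this with the right side of (3.7), divide by $a$, and use $\rho\ge\sigma$. We obtain

$$f_i\le0.15|f_{i-1}|+u_i-c\qquad(1\le i\le m),\tag{3.8}$$

where

$$c=\frac\Gamma{440h},\qquad u_i=\Delta_i+\frac{110h}{\sigma}\cdot1.15\big(\|v_i\|^2+0.15\|v_{i-1}\|^2\big).$$

*Step 3: summation.* Let

$$F=\sum_{i=0}^m\pi_i|f_i|,\qquad Q=\pi_0+\sum_{i=1}^m\pi_iu_i.$$

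Since $\pi_i\le\varphi\pi_{i-1}$ and $0.15\varphi\le1/4$, (3.4) gives

$$Q\le\Sigma+\frac{220h}{\sigma}V.\tag{3.9}$$

Also $|f_0|\le1$ and $\sum_{i=0}^m\pi_if_i=0$, so $\sum_{i=0}^m\pi_i\max\{f_i,0\}=F/2$.

Taking positive parts in (3.8) and summing with the weights $\pi_i$ gives $F/2\le F/4+Q$. Thus $F\le4Q$. Summing (3.8) itself gives

$$0\le F/4+Q-c(1-\pi_0).$$

Since $1-\pi_0>1/3$, we conclude that $c\le6Q$. By (3.9), this means

$$\frac{\sigma V}{880}+\frac{2800}{440}\Sigma\le\frac{1320h}{\sigma}V+6\Sigma.$$

This is impossible, because $1320h/\sigma\le\sigma/880$, $2800/440>6$ and $\Sigma>0$. □

**Lemma 3.5.** A call $\mathrm{Dir}(z,k,m)$ made by Algorithm 1 uses at most $2^{k+m}$ steps, all within distance $R_k$ of $z$. If it returns a vector, that vector is a certificate at $(z,R_k)$ with deficit $2^{11k}(3/4)^m$.

*Proof.* We argue by induction on $k$. Calls that end in Step 1 or Step 2, including all calls with $k=0$, use one step at $z$. Lemma 3.3 gives the required certificate when such a call returns.

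Any other call uses at most $1+\sum_{i=1}^m2^{k-1+i}\le2^{k+m}$ steps. They lie within distance $hR_k+R_{k-1}=R_k$ of $z$. If the call returns, Lemma 3.4 gives a deficit of at most

$$400\cdot2^{11(k-1)}\Big(\frac34\Big)^m\Big(1+\varphi^{-2}\sum_{j\ge0}\Big(\frac4{3\varphi}\Big)^j\Big)\le400\cdot3.2\cdot2^{11(k-1)}\Big(\frac34\Big)^m.$$

Since $400\cdot3.2<2^{11}$, the induction is complete. □

**Theorem 3.6.** Suppose that Assumption 1 holds. Let

$$r=\max\{\operatorname{dist}(z_0,S),\|d_0\|\},\qquad\nu=\frac{20}h=\frac{6.4\cdot10^8}{(1-\mu)^3}.$$

For every choice of the errors in (1.5), Algorithm 1 stops after at most

$$\left(\frac{2r}{\sqrt{1-\mu}\;\varepsilon}\right)^{\nu}$$

steps, all within distance $4r/\sigma$ of $z_0$. Its output $(z,d)$ satisfies $\|d\|\le\varepsilon$ and

$$\|z-P_C(z-\lambda Az)\|\le2\varepsilon.$$

*Proof.* Let $k^*$ be the least integer with $R_{k^*}\ge2r/\sigma$. Since $r\ge\|d_0\|>\varepsilon$ and $\sigma\le1-\mu$, we have $k^*\ge\max\{k_0,1\}$ and $R_{k^*}\le4r/\sigma$.

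Suppose that the call $\mathrm{Dir}(z_0,k^*,27k^*)$ returns a vector. Since $2^{11}(3/4)^{27}<1$, Lemma 3.5 shows that this vector is a certificate with deficit $1$. Its ball $B_T$ contains no solution. On the other hand,

$$B_T\supset B\big(z_0,(\sigma-2T)R_{k^*}\big),\qquad(\sigma-2T)R_{k^*}>\frac{\sigma R_{k^*}}2\ge\operatorname{dist}(z_0,S).$$

This is a contradiction. So the algorithm stops during that call or earlier.

Put $\Lambda=2r/(\sqrt{1-\mu}\,\varepsilon)\ge2$. From $R_{k^*-1}<2r/\sigma$ we get $k^*\le1+h^{-1}\ln\Lambda$. By Lemma 3.5, the number of steps is at most

$$\sum_{k=0}^{k^*}2^{28k}\le2^{28k^*+1}\le2^{29}\Lambda^{28\ln2/h}\le\Lambda^{20/h}.$$

Lemma 3.5 also gives the bound on their location. Finally, (1.5) yields $\|z-P_C(z-\lambda Az)\|\le(1+\delta)\|d\|$. □

## 4. RESTARTED GOLDEN RATIO PROJECTION ALGORITHM

We now restart Algorithm 1 each time the displacement has been halved.

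---

**Algorithm 2. Restarted golden ratio projection algorithm**

Choose $z_0\in H$, and take a step at $z_0$ with displacement $d_0$. Set $n:=0$.

1. If $d_n=0$, STOP: $z_n$ solves (1.1).
2. Run Algorithm 1 from $(z_n,d_n)$ with $\varepsilon=\|d_n\|/2$. Denote its output by $(z_{n+1},d_{n+1})$.
3. Increase $n$ by one and return to Step 1.

---

**Theorem 4.1.** Suppose that Assumption 1 holds and that $A$ is $\eta$-strongly pseudo-monotone on $C$. Let $x^*$ be the solution, and set

$$\kappa=1+\frac2{\lambda\eta},\qquad N=\left(\frac{4\kappa}{\sqrt{1-\mu}}\right)^{\nu}.$$

Let $w_0,w_1,\dots$ list all points at which Algorithm 2 takes a step. For every choice of the errors in (1.5),

$$\|w_j-x^*\|\le\frac{10\kappa}{\sigma}\,\|d_0\|\;2^{-j/N}.$$

In particular, either the algorithm stops at $x^*$, or $\{w_j\}$ converges to $x^*$ R-linearly.

*Proof.* By Lemma 2.3(iii), $\|z_n-x^*\|\le\kappa\|d_n\|$. So Theorem 3.6 applies to run number $n$ with $r\le\kappa\|d_n\|$ and $\varepsilon=\|d_n\|/2$. This run uses at most $N$ steps. Since $\|d_n\|\le2^{-n}\|d_0\|$, each of them is taken within distance

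$$\Big(1+\frac4\sigma\Big)\kappa\|d_n\|\le\frac{5\kappa}\sigma2^{-n}\|d_0\|$$

of $x^*$. For $j\ge1$, the point $w_j$ belongs to a run with $(n+1)N\ge j$, and the estimate follows. For $j=0$ it follows from Lemma 2.3(iii). □

**Corollary 4.2.** Let $A$ be $L$-Lipschitz continuous and $\eta$-strongly pseudo-monotone on $H\ne\{0\}$, with $Ax^*=0$. Suppose that $L$ and $\delta\in[0,1)$ are known, and that an evaluation at $w$ returns only a vector $\tilde Aw$ with

$$\|\tilde Aw-Aw\|\le\delta\|Aw\|.$$

Run Algorithm 2 with the steps $x=w-\tilde Aw/(4L)$ and with $\mu=(1+\delta)/2$. Then the conclusion of Theorem 4.1 holds with $\lambda=(1-\delta^2)/(4L)$, and

$$N\le\left(\frac{2L}{(1-\delta)\eta}\right)^{c_0(1-\delta)^{-3}}$$

for an absolute constant $c_0$.

*Proof.* For all vectors $a$ and $\tilde a$,

$$\|(1-\delta^2)a-\tilde a\|^2-\delta^2\|\tilde a\|^2=(1-\delta^2)\big(\|a-\tilde a\|^2-\delta^2\|a\|^2\big).$$

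Hence $e=\lambda Aw-\tilde Aw/(4L)$ satisfies $\|e\|\le\delta\|w-x\|$. So $x$ is a step (1.5) with $C=H$, and $\delta+\lambda L\le\mu$.

Since $Ax^*=0$, we have $\eta\le L$, and thus $\kappa\le9L/((1-\delta)\eta)$. Substituting this in the formula for $N$ proves the bound. □

**Remark 4.3.** The range $\delta<1$ in Corollary 4.2 is the largest possible. For $\delta=1$, every evaluation may return $0$.

## 5. AN EXAMPLE WITHOUT PSEUDO-MONOTONICITY

Lemmas 2.5 and 3.3 apply pseudo-monotonicity to pairs of points that are not solutions. We now show that (1.4) cannot replace this hypothesis, even with an arbitrarily large number of evaluations.

**Theorem 5.1.** Let $C=H=\ell_2$. There is an absolute constant $L_0$ with the following property. Fix $\delta\in(0,1)$ and a deterministic method that starts at $0$ and outputs a point $\hat x$ after finitely many inexact evaluations. Then there is an $L_0$-Lipschitz mapping $A$, with a zero $x^*\ne0$, that satisfies (1.4) on $H$ with $\eta=\delta^2/144$. Moreover, there are answers $\tilde Aw$ to the queries of the method such that

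$$\|\tilde Aw-Aw\|\le\delta\min\{\|Aw\|,\|\tilde Aw\|\}\qquad\text{and}\qquad\|\hat x-x^*\|\ge\|x^*\|.$$

*Proof.* By the theorem of Benyamini and Sternfeld [2], there is a Lipschitz retraction of the unit ball of $\ell_2$ onto its sphere. Extend it by the identity outside the ball. This gives an $L_1$-Lipschitz mapping $G:H\to H$ with $\|Gw\|=\max\{1,\|w\|\}$.

The mapping $E=G-I$ vanishes outside the unit ball. It satisfies $\|Ew\|\le2$ and $\langle Ew,w\rangle\ge-2$ for all $w$.

Run the method with the answers $\tilde Aw=Gw$. Choose a unit vector $v$ orthogonal to all queries, all answers and $\hat x$. Let $P$ be the orthogonal projection onto $v^\perp$. Put $s=12/\delta$ and $x^*=sv$, and define

$$\chi(x)=\min\{1,s^{-2}\|x-x^*\|^2\},\qquad Ax=Px+\chi(x)PE(Px)+3s^{-2}(x-x^*).$$

Then $Ax^*=0$. Since $\chi$ is $(2/s)$-Lipschitz, $A$ is Lipschitz with constant at most $L_0=L_1+3$. Furthermore,

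$$\langle Ax,x-x^*\rangle\ge\|Px\|^2-2\chi(x)+3s^{-2}\|x-x^*\|^2\ge s^{-2}\|x-x^*\|^2,$$

which is (1.4).

At a query $w$ we have $Pw=w$, $\chi(w)=1$ and $PEw=Ew$. Consequently,

$$\|Aw-Gw\|=3s^{-2}\|w-x^*\|\le3s^{-2}(1+s)\|Gw\|\le\frac\delta2\|Gw\|.$$

This also gives $\|Aw\|\ge\|Gw\|/2$, so the answers are admissible. Finally, $\hat x\perp x^*$ implies $\|\hat x-x^*\|\ge\|x^*\|$. □

In this example $\delta=12\sqrt{L_0}\,\sqrt{\eta/L_0}$. So, under (1.4) and without a bound on the dimension, the order $\sqrt{\eta/L}$ of the tolerance in [14] is optimal among all deterministic methods.

## 6. CONCLUSION

For Lipschitz strongly pseudo-monotone variational inequalities, the admissible relative error in a projection step need not depend on the conditioning. Whenever $\delta+\lambda L\le\mu<1$, nested golden ratio averaging converges R-linearly, with a dimension-free cost that is polynomial in $1/(\lambda\eta)$ for fixed $\mu$. This tolerance comes from pseudo-monotonicity away from the solution, and it disappears under (1.4) alone.

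The result concerns complexity and does not yet give a practical method, so we report no numerical experiments. The exponent $\nu$ is very large and has not been optimized, and the golden ratio is only a convenient averaging parameter. The optimal exponent under pseudo-monotonicity remains open.
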